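\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ale}{\textsf{ALE}}
\newcommand{\beer}{\textsf{BEER}}

\title{ALE: The Price of Not Knowing the Compressor\\ in Decentralized Nonconvex Optimization}
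\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\beer{} solves decentralized nonconvex problems at rate $O(1/(\alpha\rho^3T))$, where $\alpha$ is the contraction parameter of the compressor, $\rho$ is the spectral gap, and $T$ is the number of rounds. Its step sizes, like those of its successors, are set from $\alpha$. We ask whether this is necessary, and what it costs to do without. We propose \ale, whose constant step sizes depend only on the smoothness constant and on $\rho$. Under every contractive compressor and arbitrary data heterogeneity it converges at rate $O(1/(\alpha\rho T))$, and linearly under the PL condition. We then show that its rates are optimal among linear methods that stay bounded under every compressor, so that acceleration is impossible for them. More generally, if only a lower bound $\alpha_0\le\alpha$ is trusted, the best linear method for strongly convex problems on a ring needs
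$\min\{\kappa/(\alpha\rho),\ \sqrt\kappa/(\alpha_0\sqrt\rho)\}$
rounds up to logarithmic factors, where $\kappa$ is the condition number.
\end{abstract}

\noindent\textbf{Keywords:} decentralized nonconvex optimization, communication compression, unknown compressor, lower bounds.

\section{Introduction}

In decentralized learning, $n$ clients on a graph cooperate to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.
\end{equation}
Only client $i$ has access to $f_i$, and the messages between neighbors are compressed. \citet{beer} showed that an $O(1/T)$ rate is possible with any contractive compressor and with no bound on the dissimilarity of the $f_i$. Their algorithm, \beer, uses a mixing step size $\gamma\asymp\alpha\rho$ and a gradient step size $\eta\asymp\alpha\rho^3/L$.

The parameter $\alpha$ is awkward to tune for. For $\mathrm{top}_k$, the guaranteed value $k/d$ describes a flat vector, while the actual contraction depends on the message and changes during training. In the experiments of \citet{beer}, switching from random dithering to $\mathrm{top}_{10}$ came with a hundredfold reduction of $\eta$. For \beer{} some dependence is unavoidable, because each fixed $\gamma$ makes it diverge under some contractive compressor (Proposition~\ref{prop:beer}). This suggests the following question.
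\begin{center}
\emph{Can one choice of step sizes serve every compressor on a network, and at what cost in rounds?}
\end{center}

\subsection{Our contributions}

We answer both parts (see Table~\ref{tab}).
\begin{enumerate}
\item We give an algorithm, \ale, whose parameters do not involve $\alpha$. It reaches $\epsilon$-stationarity in $O(1/(\alpha\rho\epsilon^2))$ rounds (Theorem~\ref{thm:nc}). Under the Polyak--\L ojasiewicz (PL) condition it needs $O(\kappa\log(1/\delta)/(\alpha\rho))$ rounds for accuracy $\delta$ (Theorem~\ref{thm:pl}). Both bounds improve on those of \beer{} by a factor $\rho^{-2}$. Progress is governed by the contraction achieved in each round, which may vary or vanish.
\item We prove matching lower bounds for linear methods that stay bounded under every compressor (Theorem~\ref{thm:lb}). Such methods cannot attain the accelerated dependence on $\rho$ or on $\kappa$, even in a run whose messages happen to be exact.
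\item We determine the value of partial knowledge (Corollary~\ref{cor}). Given a trusted lower bound $\alpha_0\le\alpha$, one can ignore it and run \ale, or tune an accelerated method for $\alpha_0$. Up to a logarithm, no linear method beats the better of the two.
\end{enumerate}
Like \beer, \ale{} sends two compressed vectors over each link in each direction per round. Unlike in \beer, one of the two depends on the recipient.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\bf Algorithm & \bf Communication rounds & \bf Tuned to $\alpha$\\ \hline
\beer{} \citep{beer} & $O(1/(\alpha\rho^3\epsilon^2))$ & yes\\ \hline
\textsf{MoTEF} \citep{motef} & $O(1/(\alpha\rho^3\epsilon^2))$ & yes\\ \hline
\textsf{CED-EF} \citep{ced} & $O(1/(\alpha\rho^2\epsilon^2))$ & yes\\ \hline
\ale{} (Algorithm~\ref{alg}) & $O(1/(\alpha\rho\epsilon^2))$ & no\\ \hline
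Linear methods bounded under all compressors & $\Omega(1/(\alpha\rho\epsilon^2))$ & ---\\ \hline
\end{tabular}
\caption{Rounds needed by single-loop methods to reach $\E\nm{\nabla f}^2\le\epsilon^2$ with exact local gradients, and our lower bound on rings. Smoothness and initial conditions are treated as constants.}
\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Decentralized optimization with compression}
The surrogate variables and the mixing step size of \beer{} go back to \textsf{CHOCO} \citep{choco}. \textsf{MoTEF} and \textsf{CED-EF} improve the treatment of gradient noise, and achieve a linear speedup in $n$ that we do not pursue. For plain averaging, \citet{cold} obtain the factor $1/(\alpha\rho)$ with $\gamma\asymp\alpha$. \citet{ascent} reduce it to $1/(\alpha\sqrt\rho)$, up to logarithms, by combining accelerated gossip with the repeated compression of \citet{huang}. All of these use $\alpha$. Without compression, the optimal factor for strongly convex problems is $\sqrt{\kappa/\rho}$ \citep{scaman,kovalev}.

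\paragraph{Step sizes that ignore the compressor}
On a single machine, compressed gradient descent converges with a step size independent of $\alpha$, but its direct distributed version can diverge \citep{bez}. The closest decentralized work is \textsf{PowerGossip} \citep{power}. It needs no mixing step size, but its analysis covers linear projections and assumes bounded dissimilarity. \citet{ada} adapt $\gamma$ heuristically. With a central server, normalized \textsf{EF21} admits a horizon-dependent step size free of $\alpha$ \citep{norm}. We know of no earlier decentralized method with $\alpha$-free constant step sizes that covers all contractive compressors, and of no lower bound for this requirement.

\paragraph{Origins of the tools}
Our potential function follows the idea of \citet{dpg} of minimizing an augmented Lagrangian jointly in the primal and dual variables. It is built from the sup-convolution of \citet{ll}. Envelopes serve as potentials for block updates in \citet{latafat}. Our hard instance is Nesterov's chain, spread over the network as in \citet{scaman}. Lemma~\ref{lem:poly} is a variant of classical bounds, going back to Schur, on the order of a boundary zero of a bounded polynomial; see \citet{bek}. A different conflict between acceleration and robustness, for inexact gradients, appears in \citet{dgn}.

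\paragraph{Notation}
For $Z=[z_1,\dots,z_n]\in\R^{d\times n}$, let $\bar z$ be the mean column and $Z_\perp=Z-\bar z\mathbf 1^\top$. Unmarked norms are Euclidean or Frobenius. Logarithms are natural.

\section{Problem Setup}

\subsection{Decentralized optimization}

\begin{assumption}[Mixing matrix]\label{as:W}
$W=[w_{ij}]$ is nonnegative, symmetric and doubly stochastic, and $w_{ij}>0$ only if $i=j$ or $i,j$ are neighbors. Its second largest eigenvalue in modulus is $\lambda_2$, and $\rho:=1-|\lambda_2|>0$.
\end{assumption}

Put $\cL=I-W$ and $\nm Z_\cL^2=\ip{Z}{Z\cL}$, so that $\rho\nm{Z_\perp}^2\le\nm Z_\cL^2\le2\nm Z^2$. A \emph{link array} $P=(p_{ij})$ has one vector for each ordered pair with $w_{ij}>0$, including pairs with $i=j$. We use the inner product $\ip P{P'}_w=\sum_{i,j}w_{ij}\ip{p_{ij}}{p'_{ij}}$ and the maps
\[
(\sS P)_i=\textstyle\sum_j w_{ij}p_{ij},\qquad (\sS^*Z)_{ij}=z_i,\qquad (\sD Z)_{ij}=z_i-z_j .
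\]
They satisfy $\nm{\sS P}\le\nm P_w$, $\nm{\sS^*Z}_w=\nm Z$ and $\nm{\sD Z}_w^2=2\nm Z_\cL^2$.

\subsection{Compression operators}

\begin{definition}
For $\alpha\in(0,1]$, a possibly random map $\cC:\R^d\to\R^d$ is an \emph{$\alpha$-compression operator} if $\E\nm{\cC(x)-x}^2\le(1-\alpha)\nm x^2$ for all $x$. Each round uses fresh randomness.
\end{definition}

The next fact, proved in Appendix~\ref{app:beer}, is the reason for changing the algorithm.

\begin{proposition}\label{prop:beer}
Let $n\ge2$, $\gamma,\eta>0$ and $0<\alpha<\min\{1,\gamma(1-\lambda_{\min}(W))/2\}$. There are linear functions $f_i$ with $f\equiv0$ and an $\alpha$-compression operator for which the local models of \beer{} are unbounded.
\end{proposition}

\subsection{Assumptions on functions}

\begin{assumption}[Smoothness]\label{as:L}
Each $\nabla f_i$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.
\end{assumption}
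\begin{assumption}[Bounded variance]\label{as:var}
Given the past, a minibatch gradient of size $b$ satisfies $\E\nm{\tilde\nabla_bf_i(x)-\nabla f_i(x)}^2\le\sigma^2/b$.
\end{assumption}
\begin{assumption}[PL condition]\label{as:pl}
For some $0<\mu\le L$ and all $x$, $\nm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$. We write $\kappa=L/\mu$.
\end{assumption}

For the starting point $x_0$, let $\Delta=f(x_0)-f^*$ and $\zeta_0^2=\frac1n\sum_i\nm{\nabla f_i(x_0)-\nabla f(x_0)}^2$. Heterogeneity enters our bounds only through $\zeta_0$, which is also present in the initial Lyapunov value of \beer.

\section{Proposed Algorithm}

Algorithm~\ref{alg} states \ale. Client $i$ owns a model $z_i$ and a link variable $p_{ij}$ for each $j$ with $w_{ij}>0$. These variables change only by transmitted vectors. Hence all neighbors of $i$ know $z_i$ exactly, and $j$ knows $p_{ij}$ exactly.

\begin{algorithm}[t]
\caption{\ale: Augmented Lagrangian Envelope descent}\label{alg}
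\begin{algorithmic}[1]
\STATE {\bf Input:} $z_i^0=x_0$, $p_{ij}^0=0$, $g_i^{-1}=0$, step sizes $\theta=\frac1{8L}$ and $\eta=\frac{\rho}{64L}$, minibatch size $b$.
\FOR{$t=0,1,\dots$, at every client $i$}
\STATE $y_i^t=\sum_jw_{ij}p_{ij}^t$, \quad $m_{ij}^t=\frac12(p_{ij}^t+p_{ji}^t)$
\STATE $g_i^t=\tilde\nabla_bf_i\big(z_i^t+\theta(g_i^{t-1}-y_i^t)\big)$, \quad $v_i^t=g_i^t-y_i^t$ \label{l:g}
\STATE $r_i^t=\sum_jw_{ij}(z_i^t-z_j^t)+\eta\big(v_i^t+\sum_jw_{ij}m_{ij}^t\big)$ \label{l:r}
\STATE $r_{ij}^t=m_{ij}^t-v_i^t-(z_i^t-z_j^t)/(2\theta)$ \label{l:rr}
\STATE Send $q_i^t=\cC(r_i^t)$ to all neighbors, and $q_{ij}^t=\cC(r_{ij}^t)$ to $j$ \quad ($q_{ii}^t$ stays local)
\STATE $z_i^{t+1}=z_i^t-\frac14q_i^t$, \quad $p_{ij}^{t+1}=p_{ij}^t-\frac14q_{ij}^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Update the gradient estimate}
The vector $v_i$ is the local gradient minus a learned correction $y_i$, as in gradient tracking. Tracking requires the corrections to sum to zero, which would hold if $p_{ij}=-p_{ji}$. \ale{} lets the two ends of a link move independently and penalizes their mismatch $m_{ij}$.

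\paragraph{Update the shared variables}
In \beer, a model keeps moving while its surrogate is stale, so the step sizes must match the speed of the compressor. In \ale, a message that is compressed to zero leaves its variable unchanged. The discarded part of a message is not stored.

\section{Convergence Guarantees}

The analysis rests on one potential function. Let
\[
F_i(s)=\max_x\Big\{f_i(x)-\frac1{2\theta}\nm{x-s}^2\Big\}.
\]
For $U=(Z,P)$, write $Y=\sS P$ and $M=(m_{ij})$ with $m_{ij}=\frac12(p_{ij}+p_{ji})$. Define
\begin{equation}\label{eq:psi}
\Psi(U)=\sum_{i=1}^nF_i(z_i-\theta y_i)+\frac\theta2\nm Y^2-\frac12\ip P{\sD Z}_w+\frac1{2\eta}\nm Z_\cL^2+\frac\theta2\nm M_w^2-nf^* .
\end{equation}
We take gradients of $\Psi$ in the Euclidean structure $\dn U^2=\nm Z^2/\eta+\theta\nm P_w^2$.

Collect the inputs of the compressors in $R^t=((r_i^t),(r_{ij}^t))$ and their outputs in $Q^t$. Let $\mathcal F_t$ be the history up to and including $R^t$. Our only requirement on compression is that, for some $\mathcal F_t$-measurable $\alpha_t\in[0,1]$,
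\begin{equation}\label{eq:at}
\E\big[\dn{R^t-Q^t}^2\mid\mathcal F_t\big]\le(1-\alpha_t)\dn{R^t}^2 .
\end{equation}
If every message passes through an $\alpha$-compression operator, then $\alpha_t=\alpha$ is valid. The operators may differ between messages and may be chosen adaptively. For deterministic operators such as $\mathrm{top}_k$, one can take for $\alpha_t$ the contraction actually achieved in round $t$.

\subsection{Convergence in the nonconvex setting}

We measure stationarity and consensus together by $\cG(Z)=\nm{\nabla f(\bar z)}^2+\frac{L^2}n\nm{Z_\perp}^2$.

\begin{theorem}[Convergence in the nonconvex setting]\label{thm:nc}
Under Assumptions~\ref{as:W}, \ref{as:L}, \ref{as:var} and condition~\eqref{eq:at}, \ale{} satisfies, for every $T$,
\begin{align}
\sum_{t=0}^{T-1}\E[\alpha_t\,\cG(Z^t)]&\le\frac{2048}\rho\Big(2L\Delta+\zeta_0^2+\frac{T\sigma^2}b\Big),\label{eq:rate}\\
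\E f(\bar z^T)-f^*&\le2\Delta+\frac{\zeta_0^2}L+\frac{T\sigma^2}{Lb}.\label{eq:safe}
\end{align}
\end{theorem}

With exact gradients and $\alpha_t\ge\alpha$, the average of $\E\,\cG(Z^t)$ is at most $\epsilon^2$ after
\[
O\Big(\frac{L\Delta+\zeta_0^2}{\alpha\rho\,\epsilon^2}\Big)
\]
rounds. The bound~\eqref{eq:safe} holds however poor the compression is.

\paragraph{Stochastic gradient oracles}
The choice $b=T$ gives the rate $O((L\Delta+\zeta_0^2+\sigma^2)/(\alpha\rho T))$. So the minibatch size can also be set without knowing $\alpha$.

\subsection{Linear convergence with PL condition}

\begin{theorem}[Convergence under the PL condition]\label{thm:pl}
Suppose in addition that Assumption~\ref{as:pl} holds and that $\alpha_t\ge\alpha>0$ for all $t$. Then
\[
\E f(\bar z^T)-f^*\le\Big(1-\frac{\alpha\rho}{4096\,\kappa}\Big)^T\Big(2\Delta+\frac{\zeta_0^2}L\Big)+\frac{4096\,\sigma^2}{\alpha\rho\mu b}.
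\]
\end{theorem}

\subsection{Lower bound for linear methods}

From here on, gradients are exact and $x_0=0$.

\begin{definition}[Linear method]\label{def:lin}
Each client keeps a list of vectors, initially containing only $0$. Between rounds it may, finitely often, append a linear combination of its vectors or its local gradient at one of them. In a round, all clients simultaneously send finitely many messages $\cC(u)$, with $u$ in the sender's list, to neighbors or to themselves. Sender and recipients append $\cC(u)$. After $T$ rounds, the output $x_{\rm out}$ is a linear combination of the vectors of all clients. The schedule and all the real coefficients are fixed before the run.
\end{definition}

The definition allows unlimited memory and local computation, time-varying coefficients, momentum, error feedback and repeated compression. It covers all the algorithms in Table~\ref{tab}.

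\begin{theorem}[Lower bound]\label{thm:lb}
Let $W$ be the ring with weights $1/3$ on $n\in4\mathbb N$ clients. Let $\Delta>0$, $\kappa=L/\mu\ge9$, $0<\delta\le1/256$ and $K\ge1$, with $n\sqrt\kappa\ge600(1+\log K)$. For every large enough even $d$, there are $\mu$-strongly convex, $L$-smooth quadratics $f_i$ with $f(0)-f^*=\Delta$ and $\zeta_0^2\le6L\Delta$ such that the following holds. Let $0<\alpha_0\le\alpha\le1$, and suppose that a $T$-round linear method satisfies
\begin{enumerate}
\item[(a)] $\E f(x_{\rm out})-f^*\le K\Delta$ under every $\alpha_0$-compression operator;
\item[(b)] $\E f(x_{\rm out})-f^*\le\delta\Delta$ under some compression operator with $\E\,\cC(x)=\alpha x$ for all $x$.
\end{enumerate}
Then, for an absolute constant $c_0>0$,
\[
T\ge c_0\min\Big\{\frac{\kappa\log^2(1/\delta)}{\alpha\rho\log(K/\delta)},\ \frac{\sqrt\kappa\,\log(1/\delta)}{\alpha_0\sqrt\rho}\Big\}.
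\]
\end{theorem}

Condition (a) asks for no progress, only that the output does not blow up, and $K$ enters through a logarithm. The operator in (b) can be $x\mapsto\alpha x$, random sparsification, or the scaled random dithering used by \citet{beer}. For $\alpha=1$ it is the identity.

Suppose that (a) holds with a constant $K$ for all $\alpha_0>0$. On these instances \ale{} has this property with $K=8$, by~\eqref{eq:safe}. Then $T=\Omega(\kappa\log(1/\delta)/(\alpha\rho))$, which matches Theorem~\ref{thm:pl}. Next take $\delta=1/256$ and $\mu=128\epsilon^2/\Delta$ with $\epsilon$ small. By the PL inequality, $\E\nm{\nabla f(x_{\rm out})}^2\le\epsilon^2$ implies (b), so it requires $T=\Omega(L\Delta/(\alpha\rho\epsilon^2))$. This matches Theorem~\ref{thm:nc}, since a guarantee on the average over $t$ implies one for some fixed iterate.

The second term of the minimum is attained by standard means.

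\begin{proposition}[Acceleration for a trusted $\alpha_0$]\label{prop:acc}
Let Assumptions~\ref{as:W} and~\ref{as:L} hold, let each $f_i$ be $\mu$-strongly convex, and let $0<\delta\le1/2$. There is a linear method with
$O\big(\alpha_0^{-1}\sqrt{\kappa/\rho}\,\log(2\kappa/\rho)\log(1/\delta)\big)$
rounds such that $\E f(x_{\rm out})-f^*\le\delta(2\Delta+\zeta_0^2/L)$ under every $\alpha_0$-compression operator.
\end{proposition}

Combining Theorems~\ref{thm:nc}, \ref{thm:pl}, \ref{thm:lb} and Proposition~\ref{prop:acc} gives the full trade-off.

\begin{corollary}\label{cor}
Take the parameters of Theorem~\ref{thm:lb} with $K=8$, and consider all instances with $\mu$-strongly convex, $L$-smooth $f_i$ and $\zeta_0^2\le6L\Delta$. The fewest rounds in which a linear method can guarantee both (a) and an expected error of at most $\delta\Delta$ under every $\alpha$-compression operator is
\[
\Theta\Big(\min\Big\{\frac\kappa{\alpha\rho},\ \frac{\sqrt\kappa}{\alpha_0\sqrt\rho}\Big\}\log\frac1\delta\Big),
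\]
up to a factor $\log(2\kappa/\rho)$ in the second term.
\end{corollary}

Thus a trusted bound $\alpha_0$ helps only if it is within a factor of about $\sqrt{\kappa/\rho}$ of the true $\alpha$.

\subsection{Proof sketch}

For the upper bounds, $R^t$ equals $\nabla\Psi(U^t)$ up to a small lag, so \ale{} is compressed gradient descent on one smooth function. Contraction gives $2\,\E\ip RQ_\diamond\ge\alpha\dn R^2+\E\dn Q^2$. The second term pays for the curvature of $\Psi$ and for the lag, whatever $\alpha$ is. The main work is to show that $\Psi$ is exact: it dominates $n(f(\bar z)-f^*)$, and its gradient controls $\cG(Z)$ with a loss of only $1/\rho$.

For the lower bound, identify $\R^d$ with $\mathbb C^{d/2}$. Multiplication by $c\in\mathbb C$ is an $\alpha_0$-compression operator when $|1-c|^2\le1-\alpha_0$. Under it, the output of a linear method is a polynomial in $c$ of degree at most $T$. Information that has crossed $N$ links carries the factor $c^N$. A polynomial that is bounded on the disc $|1-c|\le1$, vanishes to order $N$ at $0$, and is of order one at $\alpha$ must have degree $\Omega(N^2/\alpha)$. On the hard instance, $N\asymp\sqrt{\kappa/\rho}$ for constant accuracy.

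\section{Conclusion}

One set of step sizes can serve every contractive compressor on any connected network, at rate $O(1/(\alpha\rho T))$. For linear methods, the price of this robustness is the loss of acceleration. Our results are theoretical, and we have not optimized the constants. The lower bound does not cover nonlinear rules, such as those that measure the compression error and react to it. We also leave open whether the same guarantees are possible when each client may broadcast only a constant number of vectors per round, regardless of its degree.

\appendix

\section{Divergence of BEER with a Fixed Mixing Step Size}\label{app:beer}

With exact gradients, \beer{} starts from $H^0=G^0=0$ and $V^0=\nabla F(X^0)$, where $\nabla F(X)$ has columns $\nabla f_i(x_i)$. It iterates
\begin{align*}
X^{t+1}&=X^t-\gamma H^t\cL-\eta V^t,&H^{t+1}&=H^t+\cC(X^{t+1}-H^t),\\
V^{t+1}&=V^t-\gamma G^t\cL+\nabla F(X^{t+1})-\nabla F(X^t),&G^{t+1}&=G^t+\cC(V^{t+1}-G^t).
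\end{align*}

\begin{proof}[Proof of Proposition~\ref{prop:beer}]
Let $d=1$ and $f_i(x)=u_ix$, where $u\perp\mathbf 1$ is an eigenvector of $W$ for $\lambda_{\min}$. Take $\cC(x)=cx$ with $c=2-\alpha$, which is an $\alpha$-compression operator. Put $a=\gamma(1-\lambda_{\min})>2\alpha$. Then $V^t=v_tu^\top$ and $G^t=g_tu^\top$, where $(v_t,g_t)$ starts at $(1,0)$ and evolves by the matrix
\[
\begin{pmatrix}1&-a\\ c&1-c-ca\end{pmatrix}.
\]
Its characteristic polynomial takes the value $4-c(2+a)<0$ at $-1$, so it has an eigenvalue below $-1$. Neither coordinate vector is an eigenvector, so $|v_t|\to\infty$. If $X^t$ were bounded, then $H^t$ would be bounded because $|1-c|<1$. The first update would then make $V^t$ bounded, a contradiction.
\end{proof}

\section{Proof of Main Theorems}

\subsection{Technical preparation}

We use $\theta L=1/8$ and $\eta=\rho\theta/8\le\theta/8$ throughout. The maximization defining $F_i(s)$ is strongly concave, and its maximizer solves $x=s+\theta\nabla f_i(x)$. By Danskin's theorem, $g=\nabla F_i(s)$ is the unique solution of
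\begin{equation}\label{eq:fix}
g=\nabla f_i(s+\theta g).
\end{equation}
It follows that $\nabla F_i$ is Lipschitz with constant $L'=L/(1-\theta L)=8L/7$.

For a state $U=(Z,P)$, let $\hat G$ have columns $\hat g_i=\nabla F_i(z_i-\theta y_i)$, and set $\hat V=\hat G-Y$ and $\hat X=Z+\theta\hat V$. By~\eqref{eq:fix}, $\hat g_i=\nabla f_i(\hat x_i)$. Symmetry of $W$ gives
\begin{equation}\label{eq:div}
\tfrac12\ip P{\sD Z}_w=\ip{Y-\sS M}Z,\qquad\text{and in particular}\qquad(Y-\sS M)\mathbf 1=0 .
\end{equation}
Differentiating~\eqref{eq:psi} in the $\diamond$ structure yields
\begin{equation}\label{eq:grad}
\nabla\Psi(U)=\Big(Z\cL+\eta(\hat V+\sS M),\ \ M-\sS^*\hat V-\tfrac1{2\theta}\sD Z\Big).
\end{equation}
These are Lines~\ref{l:r} and~\ref{l:rr} of Algorithm~\ref{alg}, with $\hat v_i$ in place of $v_i$. For any $U'=(Z',P')$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
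\nm{Z'-\theta\sS P'}^2\le(\eta+\theta)\dn{U'}^2,\qquad\text{and we note that}\qquad L'(\eta+\theta)\le\tfrac9{56}.
\end{equation}

\begin{lemma}[Smoothness]\label{lem:sm}
$\Psi(U+U')\le\Psi(U)+\ip{\nabla\Psi(U)}{U'}_\diamond+\frac43\dn{U'}^2$.
\end{lemma}
\begin{proof}
Let $a_1^2=\nm{Z'}^2/\eta$ and $a_2^2=\theta\nm{P'}_w^2$. The second-order remainders of the first five terms of~\eqref{eq:psi} are at most
\[
\tfrac9{112}(a_1^2+a_2^2),\qquad\tfrac12a_2^2,\qquad\sqrt{\eta/\theta}\,a_1a_2,\qquad a_1^2,\qquad\tfrac12a_2^2 .
\]
Their sum is at most $\big(1+\frac9{112}+\frac1{2\sqrt8}\big)(a_1^2+a_2^2)\le\frac43\dn{U'}^2$.
\end{proof}

Define $\cR=\theta\nm{\hat V}^2+\theta\nm M_w^2+\nm Z_\cL^2/\eta$ and $\Gamma=\dn{\nabla\Psi(U)}^2$.

\begin{lemma}[Exactness of values]\label{lem:val}
$\cR/8\le\Psi(U)-n(f(\bar z)-f^*)\le\cR$.
\end{lemma}
\begin{proof}
We have $F_i(z_i-\theta y_i)=f_i(\hat x_i)-\frac\theta2\nm{\hat g_i}^2$ and $y_i=\hat g_i-\hat v_i$. Expanding $f_i(\bar z)$ around $\hat x_i$ gives
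\begin{align*}
F_i(z_i-\theta y_i)+\tfrac\theta2\nm{y_i}^2
&=f_i(\hat x_i)-\theta\ip{\hat g_i}{\hat v_i}+\tfrac\theta2\nm{\hat v_i}^2\\
&=f_i(\bar z)+\ip{\hat g_i}{z_i-\bar z}+\tfrac\theta2\nm{\hat v_i}^2+e_i,
\end{align*}
where $|e_i|\le\frac L2\nm{\hat x_i-\bar z}^2$. Summing and using~\eqref{eq:div},
\[
\Psi(U)-n(f(\bar z)-f^*)=\tfrac12\cR+\ip{\hat V+\sS M}{Z_\perp}+\textstyle\sum_ie_i .
\]
Since $\nm{Z_\perp}^2\le\nm Z_\cL^2/\rho=\frac\theta8\nm Z_\cL^2/\eta$, we get
\begin{align*}
|\ip{\hat V+\sS M}{Z_\perp}|&\le\tfrac\theta4\nm{\hat V}^2+\tfrac\theta4\nm M_w^2+\tfrac2\theta\nm{Z_\perp}^2\le\tfrac14\cR,\\
\textstyle\sum_i|e_i|&\le L\nm{Z_\perp}^2+L\theta^2\nm{\hat V}^2\le\tfrac18\cR .\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Exactness of gradients]\label{lem:gr}
We have $\eta\nm{\hat V}^2\le2\Gamma$ and $n\eta\,\cG(Z)\le2\Gamma$. Under Assumption~\ref{as:pl}, also $\Psi(U)\le4\Gamma/(\eta\mu)$.
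\end{lemma}
\begin{proof}
Let $A=\hat V+\sS M+Z\cL/\eta$, and let $B$ be the link array with entries $m_{ij}-\frac12(\hat v_i+\hat v_j)$. The second block of~\eqref{eq:grad} has symmetric part $B$ and antisymmetric part $-\sD\hat X/(2\theta)$. These parts are orthogonal, so
\begin{equation}\label{eq:Gam}
\Gamma=\eta\nm A^2+\theta\nm B_w^2+\nm{\hat X}_\cL^2/(2\theta).
\end{equation}
Put $E=A-\sS B$. Then $\eta\nm E^2\le(1+\eta/\theta)\Gamma\le\frac98\Gamma$. Substituting $\sS M=\sS B+\hat V(I-\cL/2)$ and $Z=\hat X-\theta\hat V$ gives
\[
E=\hat V\Big(2I-\big(\tfrac12+\tfrac\theta\eta\big)\cL\Big)+\frac{\hat X\cL}\eta .
\]
In the direction $\mathbf 1$, this says that the mean column of $\hat V$ is half that of $E$. Every other eigenvalue $\lambda$ of $\cL$ has $\theta\lambda/\eta\ge8$, and hence $(\frac12+\frac\theta\eta)\lambda-2\ge\frac34\theta\lambda/\eta$. Solving for $\hat V$ in each eigendirection,
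\[
\theta\nm{\hat V}_\cL\le\frac43\Big(\nm{\hat X}_\cL+\frac{\eta\nm E}{\sqrt\rho}\Big)\le\frac43\Big(\sqrt2+\frac38\Big)\sqrt{\theta\Gamma}\le\frac52\sqrt{\theta\Gamma}.
\]
Therefore
\[
\nm Z_\cL\le\nm{\hat X}_\cL+\theta\nm{\hat V}_\cL\le4\sqrt{\theta\Gamma},\qquad
\eta\nm{\hat V}^2\le\frac\eta4\nm E^2+\frac\eta\rho\nm{\hat V}_\cL^2\le\Big(\frac9{32}+\frac{25}{32}\Big)\Gamma\le2\Gamma .
\]
In particular, both $\nm{Z_\perp}^2$ and $\theta^2\nm{\hat V}^2$ are at most $2\theta^2\Gamma/\eta$.

By~\eqref{eq:div}, the mean column of $A$ is $\frac1n\sum_i\nabla f_i(\hat x_i)$. Thus
\[
\sqrt n\,\nm{\nabla f(\bar z)}\le\nm A+L\nm{Z_\perp+\theta\hat V}\le\big(1+\tfrac{\sqrt2}4\big)\sqrt{\Gamma/\eta}.
\]
Squaring and adding $L^2\nm{Z_\perp}^2\le\Gamma/(32\eta)$ gives $n\,\cG(Z)\le2\Gamma/\eta$.

Finally, $\nm M_w\le\nm B_w+\nm{\hat V}$ gives $\eta\nm M_w^2\le\frac{17}4\Gamma$. So $\frac\eta\theta\cR\le(2+\frac{17}4+16)\Gamma\le23\Gamma$. By Lemma~\ref{lem:val}, the PL condition and $\theta\le1/(8\mu)$,
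\[
\Psi(U)\le\frac n{2\mu}\nm{\nabla f(\bar z)}^2+\cR\le\frac\Gamma{\eta\mu}+\frac{23\,\Gamma}{8\eta\mu}\le\frac{4\Gamma}{\eta\mu}.\qedhere
\]
\end{proof}

\subsection{Recursive relations of main errors}

Let $G^t$ have columns $g_i^t$, and let $\hat G^t$ and $\Gamma_t$ be the quantities above at $U^t=(Z^t,P^t)$. Define the lag and the Lyapunov function by
\[
\Omega_t=(\eta+\theta)\nm{G^{t-1}-\hat G^t}^2,\qquad\Phi_t=\tfrac1n\E[\Psi(U^t)+\Omega_t].
\]

\begin{lemma}\label{lem:rec}
We have $\Phi_0\le2\Delta+\zeta_0^2/L$, and for every $t\ge0$,
\[
\Phi_{t+1}\le\Phi_t-\frac{\E[\alpha_t\Gamma_t]}{16n}-\frac{\E\,\Omega_t}{2n}+\frac{\sigma^2}{Lb}.
\]
\end{lemma}
\begin{proof}
Let $e_t=\dn{R^t-\nabla\Psi(U^t)}$. By~\eqref{eq:grad}, $e_t^2=(\eta+\theta)\nm{G^t-\hat G^t}^2$. Comparing Line~\ref{l:g} with~\eqref{eq:fix} gives $\nm{G^t-\hat G^t}\le\frac18\nm{G^{t-1}-\hat G^t}+\nm{\Xi^t}$, where $\Xi^t$ is the sampling error. Hence
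\begin{equation}\label{eq:e}
\E e_t^2\le\tfrac1{32}\E\,\Omega_t+\tfrac94\theta n\sigma^2/b .
\end{equation}
Since $U^{t+1}=U^t-Q^t/4$, the bounds~\eqref{eq:shift} give
\begin{equation}\label{eq:Om}
\Omega_{t+1}\le2e_t^2+2\big(\tfrac9{56}\big)^2\tfrac1{16}\dn{Q^t}^2\le2e_t^2+\tfrac1{48}\dn{Q^t}^2 .
\end{equation}
Write $2\ip{R^t}{Q^t}_\diamond=\dn{Q^t}^2+N_t$, with $N_t=\dn{R^t}^2-\dn{R^t-Q^t}^2$. By Lemma~\ref{lem:sm},
\begin{align*}
\Psi(U^{t+1})-\Psi(U^t)&\le-\tfrac14\ip{R^t}{Q^t}_\diamond+\tfrac14e_t\dn{Q^t}+\tfrac1{12}\dn{Q^t}^2\\
&=-\tfrac18N_t-\tfrac1{24}\dn{Q^t}^2+\tfrac14e_t\dn{Q^t}\\
&\le-\tfrac18N_t-\tfrac1{48}\dn{Q^t}^2+\tfrac34e_t^2 .
\end{align*}
By~\eqref{eq:at}, $\E[N_t\mid\mathcal F_t]\ge\alpha_t\dn{R^t}^2\ge\frac12\alpha_t\Gamma_t-e_t^2$. Adding~\eqref{eq:Om} cancels the terms in $Q^t$ and leaves
\[
n\Phi_{t+1}\le\E\Psi(U^t)-\tfrac1{16}\E[\alpha_t\Gamma_t]+3\,\E e_t^2 .
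\]
The recursion follows from~\eqref{eq:e}, since $\frac3{32}\le\frac12$ and $\frac{27}4\theta\le1/L$.

At $t=0$, smoothness gives $F_i(x_0)\le f_i(x_0)+\frac47\theta\nm{\nabla f_i(x_0)}^2$, and~\eqref{eq:fix} gives $\nm{\hat g_i^0}\le\frac87\nm{\nabla f_i(x_0)}$. Also $\frac1n\sum_i\nm{\nabla f_i(x_0)}^2\le\zeta_0^2+2L\Delta$. Therefore
\[
\Phi_0\le\Delta+\big(\tfrac47+\tfrac{72}{49}\big)\theta(\zeta_0^2+2L\Delta)\le2\Delta+\zeta_0^2/L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:nc} and~\ref{thm:pl}}

By Lemma~\ref{lem:val}, $\Phi_T\ge\E f(\bar z^T)-f^*\ge0$. Summing Lemma~\ref{lem:rec} therefore gives~\eqref{eq:safe}, as well as
\[
\sum_{t<T}\E[\alpha_t\Gamma_t]\le16n\Big(\Phi_0+\frac{T\sigma^2}{Lb}\Big).
\]
Lemma~\ref{lem:gr} and $32/\eta=2048L/\rho$ turn this into~\eqref{eq:rate}.

Under the PL condition, Lemma~\ref{lem:gr} gives $\alpha_t\Gamma_t/16\ge\frac{\alpha\eta\mu}{64}\Psi(U^t)=\frac{\alpha\rho}{4096\kappa}\Psi(U^t)$. Lemma~\ref{lem:rec} then implies
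\[
\Phi_{t+1}\le\Big(1-\frac{\alpha\rho}{4096\kappa}\Big)\Phi_t+\frac{\sigma^2}{Lb}.
\]
Unrolling this recursion proves Theorem~\ref{thm:pl}. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{lemma}\label{lem:poly}
Let $0<\alpha_0\le\alpha\le1$ and $0<h<N/6$, with $N$ an integer. Let $\pi(c)$ be a complex polynomial of degree at most $T$ that is divisible by $c^N$. Suppose that $\pi(\alpha)\ne0$, and that $|\pi(c)|\le e^h|\pi(\alpha)|$ whenever $|1-c|^2\le1-\alpha_0$. Then
\[
T\ge\min\Big\{\frac{2N}{3\alpha_0},\ \frac{N^2}{72\,\alpha h}\Big\}.
\]
\end{lemma}
\begin{proof}
Assume $T<2N/(3\alpha_0)$. Since $T\ge N$, this forces $\alpha_0<2/3$, so $r:=\sqrt{1-\alpha_0}\ge\frac12$. The map
\[
c=1-r\,\frac{u-1}{u+1}=(1-r)\,\frac{u+\omega}{u+1},\qquad\omega:=\frac{1+r}{1-r}=\frac{(1+r)^2}{\alpha_0}\ge\frac2{\alpha_0},
\]
sends the half-plane $\operatorname{Re}u>0$ onto the disc $|1-c|<r$. The point $c=\alpha$ corresponds to $u_0=(1+r-\alpha)/(\alpha-(1-r))$. From $1-r=\alpha_0/(1+r)\le\frac23\alpha$ we get $1/(2\alpha)\le u_0\le2\omega$. In the new variable,
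\[
\pi=C\,\frac{(u+\omega)^N\prod_{j=1}^k(u+a_j)}{(u+1)^T},\qquad k\le T-N,\quad C\neq0 .
\]
Replace each $a_j$ that has negative real part by $-\overline{a_j}$, and call the result $\tilde\pi$. This leaves the modulus unchanged on the imaginary axis and does not decrease it in the half-plane. There $\tilde\pi$ is bounded, holomorphic and free of zeros. By the maximum principle, $H=\log(e^h|\pi(\alpha)|/|\tilde\pi|)$ is a nonnegative harmonic function, and $H(u_0)\le h$.

Harnack's inequality in the half-plane gives $H'(u)\le H(u)/u$ for real $u>0$. So $H(u)/u$ is nonincreasing, and
\begin{equation}\label{eq:har}
H'(u)\le h/u_0\qquad\text{for all }u\ge u_0 .
\end{equation}
On the other hand, $\operatorname{Re}\frac1{u+a_j}\le\frac1u$ after the replacement. So for $0<u\le2\omega$,
\[
H'(u)\ge\frac T{u+1}-\frac N{u+\omega}-\frac{T-N}u=\frac{N\omega}{u(u+\omega)}-\frac T{u(u+1)}\ge\frac N{3u}-\frac T{u^2}.
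\]
Take $u_1=\max\{u_0,6T/N\}$. As $6T/N<4/\alpha_0$, we have $u_1\le2\omega$, and so $H'(u_1)\ge N/(6u_1)$. With~\eqref{eq:har} this gives $h\ge Nu_0/(6u_1)$. Since $h<N/6$, we must have $u_1=6T/N$. Hence $T\ge N^2u_0/(36h)\ge N^2/(72\alpha h)$.
\end{proof}

\paragraph{Step 1: constructing the instance}
Identify $\R^d$ with $\mathbb C^m$, where $d=2m$, and write $x^{(k)}$ for the $k$-th complex coordinate. Let $a=(L-\mu)/8$, and let $q\in(0,1)$ solve $a(1-q)^2=\mu q$. Let $s>0$ satisfy $\mu s^2=2(1-q)\Delta$. Define
\[
\ell_0=-\frac{\mu s}{1-q}\operatorname{Re}x^{(1)},\qquad
\ell_k=\frac a2|x^{(k)}-x^{(k+1)}|^2\quad(1\le k<m),\qquad
\ell_m=\frac a2(1-q)|x^{(m)}|^2 .
\]
Let $S_0$ and $S_1$ be opposite arcs of $n/4$ clients each. Their distance is at least $D:=n/4$. Subscripts of $S$ are read modulo $2$. Set
\[
f_i(x)=\frac\mu2\nm x^2+4\sum_{k:\ i\in S_k}\ell_k(x),\qquad\text{so that}\qquad f(x)=\frac\mu2\nm x^2+\sum_{k=0}^m\ell_k(x).
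\]
Terms of equal parity involve disjoint coordinates, so each Hessian lies between $\mu I$ and $(\mu+8a)I=LI$. Substitution shows that the minimizer of $f$ is given by $x_*^{(k)}=sq^{k-1}$. Hence $f(0)-f^*=\mu s^2/(2(1-q))=\Delta$. Moreover $\zeta_0^2=3\nm{\nabla f(0)}^2\le6L\Delta$.

Let $J$ be the largest integer with $q^{2J}\ge16\delta$. We have
\[
\log\frac1q\le\frac{1-q}{\sqrt q}=\sqrt{\frac8{\kappa-1}}\le\frac3{\sqrt\kappa},\qquad\log\frac1{16\delta}\ge\frac12\log\frac1\delta .
\]
So $J\ge\lfloor\sqrt\kappa\log(1/\delta)/12\rfloor\ge\sqrt\kappa\log(1/\delta)/24$, the floor being at least $1$. Take $m$ large enough that $q^{2(m-J)}\le\frac12$. Let $x_+$ be $x_*$ with its first $J$ coordinates set to zero. Then
\begin{equation}\label{eq:tail}
\frac\mu2\nm{x_+}^2=\Delta\,\frac{q^{2J}(1-q^{2(m-J)})}{1+q}\ge4\delta\Delta .
\end{equation}

\paragraph{Step 2: the output is a polynomial}
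Run the method with $\cC(x)=cx$ for $c\in\mathbb C$. The local gradients are complex-affine maps. Therefore every stored vector is a polynomial in $c$, whose degree grows by at most one per round. We claim that coordinate $k$ of any vector stored by client $i$ is divisible by $c^{\nu(i,k)}$, where
\[
\nu(i,k)=(k-1)D+\min\{D,\operatorname{dist}(i,S_{k-1})\}.
\]
Linear combinations preserve this property. A message gains a factor $c$, while $\nu(\cdot,k)$ changes by at most one along a link. The gradient of $\ell_k$, for $1\le k<m$, mixes coordinates $k$ and $k+1$ only at clients $i\in S_k$, where $\nu(i,k)=\nu(i,k+1)=kD$. The constant gradient of $\ell_0$ enters coordinate $1$ only at clients $i\in S_0$, where $\nu(i,1)=0$. The remaining terms act on each coordinate separately. This proves the claim by induction.

Consequently,
\[
\pi(c)=\frac1{\nm{x_+}^2}\sum_{k>J}x_*^{(k)}\,x_{\rm out}^{(k)}(c)
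\]
has degree at most $T$ and is divisible by $c^N$, with $N=JD\ge n\sqrt\kappa\log(1/\delta)/96$.

\paragraph{Step 3: applying Lemma~\ref{lem:poly}}
By the Cauchy--Schwarz inequality, strong convexity and~\eqref{eq:tail},
\[
|\pi(c)-1|^2\le\frac{\nm{x_{\rm out}(c)-x_*}^2}{\nm{x_+}^2}\le\frac{f(x_{\rm out}(c))-f^*}{4\delta\Delta}.
\]
When $|1-c|^2\le1-\alpha_0$, condition (a) applies and gives $|\pi(c)|\le1+\frac12\sqrt{K/\delta}\le\sqrt{K/\delta}$.

Now run the method with the operator in (b). All other operations are affine, so the expectations of the stored vectors follow the run with $c=\alpha$. By Jensen's inequality, $f(x_{\rm out}(\alpha))-f^*\le\delta\Delta$, and thus $|\pi(\alpha)|\ge\frac12$.

The boundedness hypothesis of Lemma~\ref{lem:poly} therefore holds with $h=\log(K/\delta)$. Also $h\le(1+\log K)\log(1/\delta)<N/6$, because $n\sqrt\kappa\ge600(1+\log K)$. The ring has $\rho=\frac43\sin^2(\pi/n)\ge n^{-2}$, where $\pi$ now denotes the constant. So $N\ge\sqrt{\kappa/\rho}\,\log(1/\delta)/96$, and the lemma gives the theorem. \qed

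\subsection{Proof of Proposition~\ref{prop:acc}}

\paragraph{Step 1: convexity of the potential}
Let $F_\mu$ and $\Psi_\mu$ be the envelope and the potential when every local function is $\frac\mu2\nm x^2$, with the same $\theta$ and $\eta$. Then $\Psi_\mu$ is a quadratic form, and it is nonnegative by Lemma~\ref{lem:val}. By Lemma~\ref{lem:gr}, the nonzero eigenvalues of its Hessian are at least $\nu:=\eta\mu/8$. By Lemma~\ref{lem:val}, every element of its kernel has $Z=0$, $M=0$ and $Y=0$. By~\eqref{eq:div}, $\Psi$ is invariant under translation by such elements.

Each $f_i$ is $\frac\mu2\nm x^2$ plus a supremum of affine functions. So $F_i$ is $F_\mu$ plus a supremum of affine functions, and $\Psi-\Psi_\mu$ is convex. Modulo the kernel, $\Psi$ is therefore $\nu$-strongly convex. By Lemma~\ref{lem:sm}, it is $\beta$-smooth with $\beta=8/3$. Its minimum, at a point $U_*$, is $0$ by Lemmas~\ref{lem:val} and~\ref{lem:gr}. Distances below are taken modulo the kernel.

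\paragraph{Step 2: acceleration with small relative errors}
Let $\tau=\sqrt{\nu/\beta}\asymp\sqrt{\rho/\kappa}$. Starting from $U=U'=U^0$, Nesterov's method iterates
\[
\tilde U=\frac{U+\tau U'}{1+\tau},\qquad U\leftarrow\tilde U-\frac Q\beta,\qquad U'\leftarrow(1-\tau)U'+\tau\tilde U-\frac\tau\nu Q .
\]
For $Q=\nabla\Psi(\tilde U)$, one step multiplies $\mathcal N=\Psi(U)+\frac\nu2\dn{U'-U_*}^2$ by at most $1-\tau$ \citep[Chapter~4]{acc}.

The function $\sqrt\Psi$ is $\sqrt{\beta/2}$-Lipschitz. So an error $e$ in $Q$ changes the new value of $\sqrt{\mathcal N}$ by at most $\dn e/\sqrt\beta$. Also $\dn{\nabla\Psi(\tilde U)}\le\beta\sqrt{2\mathcal N/\nu}$. Suppose that, given the past,
\begin{equation}\label{eq:rel}
\E\dn e^2\le(\tau^2/8)^2\,\dn{\nabla\Psi(\tilde U)}^2 .
\end{equation}
By Minkowski's inequality, each step then multiplies $\sqrt{\E\mathcal N}$ by at most $\sqrt{1-\tau}+\sqrt2\,\tau/8\le1-\tau/4$. Initially $\mathcal N\le2\Psi(U^0)\le2n(2\Delta+\zeta_0^2/L)$. By Lemma~\ref{lem:val}, $O(\tau^{-1}\log(1/\delta))$ steps suffice, with output $\bar z$.

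\paragraph{Step 3: implementing one step}
At the state $\tilde U$, each client iterates $g\leftarrow\nabla f_i(z_i-\theta y_i+\theta g)$ locally $k$ times, starting from $g=y_i$. It then forms its part of $R$ as in Algorithm~\ref{alg}. By Lemma~\ref{lem:gr},
\[
\dn{R-\nabla\Psi}^2\le64^{-k}(\eta+\theta)\nm{\hat V}^2\le18\cdot64^{-k}\,\Gamma/\rho .
\]
Next, for $k'$ rounds, the clients compress and send the part of $R$ not yet delivered, as in \citet{huang}. The sum $Q$ of these messages satisfies $\E\dn{Q-R}^2\le(1-\alpha_0)^{k'}\dn R^2$. So~\eqref{eq:rel} holds with $k=O(\log(2\kappa/\rho))$ and $k'=O(\alpha_0^{-1}\log(2\kappa/\rho))$. All shared variables are fixed linear combinations of delivered messages, so this is a linear method. \qed

\end{document}
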